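# On uniform strict minima and the geometry of Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask on which Banach spaces a smooth vector-valued function can have a uniform strict local minimum of order 2, with the perturbed minima tending to the unperturbed one. For $C^2$ mappings with compact derivatives and values in a uniformly convex space, we prove that the domain must be isomorphic to a Hilbert space. This is false for ordinary strict minima of order 2. If, in addition, the domain is infinite-dimensional and the derivative vanishes at the point considered, such minima are characterized by the coercivity of the second derivative of one linear scalarization. We also settle the question for all $C^2$ mappings from $\ell_p$ into $\ell_q$, $1\le p,q<\infty$.

**Keywords:** uniform strict minima, tilt perturbations, linear scalarization, Hilbertian spaces, domination property

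## 1. Introduction

Let $f$ be a real-valued $C^2$ function on a Banach space $X$, and suppose that
$$f(x)\ge f(\bar x)+\kappa\|x-\bar x\|^2\quad\text{for all } x \text{ near }\bar x,$$
where $\kappa>0$. Then $f''(\bar x)$ is coercive, and two classical conclusions follow. First, the growth survives small linear perturbations of $f$, with a common constant and a common neighbourhood. For this property and its relation to tilt stability, see Poliquin and Rockafellar (1998), Bonnans and Shapiro (2000), and Drusvyatskiy and Lewis (2013). Second, $X$ is isomorphic to a Hilbert space. The latter conclusion was extended by Harder (2018) to reflexive spaces carrying a Legendre form. Borchard and Wachsmuth (2025) obtain it for spaces carrying a convex function which is $C^2$ together with its conjugate.

For vector-valued functions, growth is expressed by the strict minima of Bednarczuk (2002) and Jiménez (2002). Bednarczuk and Leśniewski (2015) called a strict minimum *uniform* if it survives, in the above sense, the subtraction of any small linear operator. They proved that the perturbed minima are Lipschitz when all the perturbed functions have a domination property.

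Strict vector minima do not force a Hilbert structure. For instance, the square
$$f:\ell_4\to\ell_2,\qquad f(x)=(x_1^2,x_2^2,\dots),$$
is a cone convex polynomial with a strict minimum of order 2 at the origin. Is this minimum uniform? More generally, *on which spaces can a smooth vector-valued function have a uniform strict minimum of order 2?* We have not found this question in the literature.

We call a uniform strict minimum *anchored* if the perturbed minima tend to it as the perturbation tends to zero. This is automatic for scalar functions and for the square. Our main results are the following.

- If a $C^2$ mapping with compact derivatives, from $X$ into a uniformly convex space, has an anchored uniform strict local minimum of order 2, then $X$ is isomorphic to a Hilbert space (Theorem 1).
- For $1\le p,q<\infty$, a $C^2$ mapping $\ell_p\to\ell_q$ can have a strict local minimum of order 2 exactly when $p\in\{2,q,2q\}$. It can have an anchored uniform one exactly when $p\in\{2,q\}$ (Corollary 1). In particular, the minimum of the square above is not uniform.
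- Let $\dim X=\infty$, let the domain or the image space be reflexive, and let $f$ be $C^2$ with compact derivatives and $f'(\bar x)=0$. Then $\bar x$ is an anchored uniform strict local minimum of order 2 if and only if $\lambda\circ f''(\bar x)$ is coercive for one functional $\lambda$ from the dual cone (Theorem 2).

In second-order conditions the multiplier generally depends on the direction; see Anitescu (2000) and Behling et al. (2017). In the setting of Theorem 2, the mere existence of perturbed minima removes this dependence. This is an infinite-dimensional effect: it fails for three criteria on $\mathbb R^2$.

The proofs rest on a construction of finite-rank perturbations which works for every possible choice of the perturbed minima. The other tools are standard. We split vectors by iterated weak limits, in the spirit of Brezis and Lieb (1983) and Odell and Schlumprecht (2002). We also use ultrapowers (Heinrich, 1980) and Maurey's sampling argument (Pisier, 1981).

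Section 2 contains the definitions, and Section 3 the construction of the perturbations. Theorems 1 and 2 are proved in Sections 4 and 5. Section 6 shows that compactness cannot be omitted, and that Theorem 2 needs infinite dimension.

## 2. Uniform strict local minima of order 2

Throughout, $X$ and $Y$ are real Banach spaces and $K\subset Y$ is a closed convex pointed cone, with dual cone $K^+=\{\lambda\in Y^*:\lambda\ge0\text{ on }K\}$. Put
$$\Delta(y):=\operatorname{dist}(y,-K).$$
The function $\Delta$ is sublinear and $\Delta\le\|\cdot\|$. Moreover, $\lambda\le\Delta$ whenever $\lambda\in K^+$ and $\|\lambda\|\le1$.

If $\mathbb B_Y$ is the open unit ball and $r>0$, then $y\notin r\mathbb B_Y-K$ means $\Delta(y)\ge r$. Hence the first two notions below are those used by Bednarczuk and Leśniewski (2015). For $f:X\to Y$ and $a\in\mathcal L(X,Y)$ we write $f_a:=f-a$.

**Definition 1** *A point $\bar x$ is a* strict local minimum of order 2 *of $f$ if there are a neighbourhood $V$ of $\bar x$ and $\kappa>0$ such that*
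$$\Delta(f(v)-f(\bar x))\ge\kappa\|v-\bar x\|^2\quad\text{for all } v\in V.$$
*It is a* uniform strict local minimum of order 2, with constant $\kappa$, *if there are a neighbourhood $V$ of $\bar x$ and points $x_a\in V$, defined for all $a$ of sufficiently small norm, such that $x_0=\bar x$ and*
$$\Delta(f_a(v)-f_a(x_a))\ge\kappa\|v-x_a\|^2\quad\text{for all } v\in V.\tag{1}$$
*It is* anchored *if these points can be chosen so that $x_a\to\bar x$ as $a\to0$.*

The points $x_a$ need not be unique, as $f(x)=(x,-x)$ with $K=\mathbb R^2_+$ shows. We work with one fixed choice and assume no regularity of $a\mapsto x_a$ away from zero.

If $f$ is $C^2$ in the Fréchet sense near $\bar x$, we put
$$B:=\tfrac12f''(\bar x),\qquad Q(d):=B(d,d),\qquad \mu(\rho):=\tfrac12\sup_{\|x-\bar x\|\le\rho}\|f''(x)-f''(\bar x)\|.$$
Then $\mu(\rho)\to0$ as $\rho\to0$. Whenever $b$ and $b+d$ are within $\rho$ of $\bar x$,
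$$\|f(b+d)-f(b)-f'(b)d-Q(d)\|\le\mu(\rho)\|d\|^2.\tag{2}$$
Consequently, at a strict local minimum of order 2 there is $t>0$ such that
$$\tfrac\kappa2\|d\|^2\le\|Q(d)\|+t^{-1}\|f'(\bar x)d\|\quad\text{for }\|d\|\le2.\tag{3}$$

**Proposition 1** *Let (1) hold. Then $\|x_a-\bar x\|\le\|a\|/\kappa$, and so $\bar x$ is anchored, in each of the following cases:*

*(i) $f(V)\subset f(\bar x)+K$;*

*(ii) $f$ is $C^2$, $f'(\bar x)=0$, and $V$ is a ball centred at $\bar x$ whose radius $\rho$ satisfies $\mu(\rho)\le\kappa$.*

**Proof** Put $u=x_a-\bar x$. In case (i), taking $v=\bar x$ gives $\kappa\|u\|^2\le\|a\|\|u\|$. In case (ii), taking $v=\bar x-u$ gives $4\kappa\|u\|^2\le2\mu(\rho)\|u\|^2+2\|a\|\|u\|$. □

We say that $f$ has *compact derivatives* if $f'(x)$ is a compact operator for every $x$ near $\bar x$. Then each $B(u,\cdot)$ is compact, being a norm limit of multiples of differences of such operators. The assumption is automatic if $\dim Y<\infty$. By Pitt's theorem it is also automatic for $X=\ell_p$, $Y=\ell_q$ with $1\le q<p<\infty$ (see Albiac and Kalton, 2006).

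**Proposition 2** *Let $f$ be $C^2$ with compact derivatives near a strict local minimum $\bar x$ of order 2. If $Y$ is reflexive, then so is $X$.*

**Proof** Suppose that $X$ is not reflexive. By James (1964), there are $\gamma>0$ and a sequence $(x_n)$ in the closed unit ball such that
$$\operatorname{dist}\big(\operatorname{conv}\{x_1,\dots,x_k\},\operatorname{conv}\{x_{k+1},x_{k+2},\dots\}\big)\ge\gamma\quad\text{for all }k.$$
By compactness and a diagonal argument, we may assume that $f'(\bar x)x_n$ converges and that $y_m:=\lim_nB(x_m,x_n)$ exists for each $m$. All these properties pass to subsequences and to successive convex combinations. By the reflexivity of $Y$ and Mazur's lemma, we may therefore also assume that $y_m\to y$ in norm.

Given $N$, choose $n_1<\dots<n_{2N}$ so that $\|B(x_{n_i},x_{n_j})-y\|\le1/N$ for $i\ne j$ and $\|f'(\bar x)d\|\le1/N$, where
$$d=\frac1N\Big(\sum_{i\le N}x_{n_i}-\sum_{i>N}x_{n_i}\Big).$$
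The coefficients of $d$ sum to zero, so $y$ cancels in the expansion of $Q(d)$. Hence $\|Q(d)\|\le4(1+\|B\|)/N$. Since $\gamma\le\|d\|\le2$, this contradicts (3) for large $N$. □

## 3. Perturbations acting on independent variables

Our goal is a lower bound for $\Delta$ on *averages* of values of $Q$. The idea is that each perturbed variable lets us shift the value of the function along a prescribed line. The sign of the shift depends on the unknown point $x_a$, but the lines are chosen so that every pattern of signs can be used.

Fix $0<\kappa\le\beta$, $0<\varepsilon<1$, and integers
$$N\ge2,\qquad L\ge\frac{2\beta^2}{\kappa^2\varepsilon^3},\qquad M=2LN.\tag{4}$$
Divide $\{1,\dots,M\}$ into $N$ groups of $2L$ elements, and let $j(k)$ be the number of the group containing $k$.

**Lemma 1** *Let $E,F$ be normed spaces, and let $\Delta:F\to\mathbb R$ be sublinear with $\Delta\le\|\cdot\|$. Let $B:E\times E\to F$ be symmetric and bilinear with $\|B\|\le\beta$, put $Q(d)=B(d,d)$, and let $A:E\to F$ be linear. For unit vectors $w_1,\dots,w_N\in E$ put*
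$$\bar y=\frac1N\sum_{j=1}^NQ(w_j),\qquad h_j=Q(w_j)-\bar y.\tag{5}$$
*Suppose that subspaces $E_0,\dots,E_M$ of $E$ have the following properties.*

*(a) $B(E_k,E_l)=\{0\}$ for $k\neq l$.*

*(b) $w_1,\dots,w_N\in E_0$, and $A=0$ on $E_0$.*

*(c) For each $k\ge1$ there are $\varphi_k\in E^*$ and $z_k\in E_k$ such that $\|\varphi_k\|\le1$, $\|z_k\|\le3$, $\varphi_k(z_k)=1$, and $Ae=\varphi_k(e)h_{j(k)}$ for $e\in E_k$.*

*(d) There is $u=u_0+\dots+u_M$, with $u_k\in E_k$, such that*
$$\Delta\big(Q(u+d)-Q(u)-Ad\big)\ge\kappa\|d\|^2$$
*for all $d\in E_0+\dots+E_M$ with $\|d\|\le2\sum_k\|u_k\|+4M$.*

*Then $\Delta(\bar y)\ge\kappa-32N\beta\varepsilon$.*

**Proof** Put $G(d)=Q(d)+2B(u,d)-Ad$. By (a), for $d_k\in E_k$,
$$G\Big(\sum_kd_k\Big)=\sum_kG(d_k),\qquad G(d_k)=Q(d_k)+2B(u_k,d_k)-Ad_k.$$
In particular, $G(-2u_k)=2Au_k$. Apply (d) to $d=-2u_k$. For $k=0$ we get $u_0=0$, so $G=Q$ on $E_0$. For $k\ge1$, since $\|h_j\|\le2\beta$, we get
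$$\kappa\|u_k\|^2\le\beta|\varphi_k(u_k)|\le\beta\|u_k\|.\tag{6}$$

For $k\ge1$ define
$$(d_k,c_k)=\begin{cases}(-2u_k,\ 2\varphi_k(u_k))&\text{if }\|u_k\|\ge\varepsilon,\\ (\varepsilon z_k,\ -\varepsilon)&\text{if }\|u_k\|<\varepsilon.\end{cases}$$
In the first case $G(d_k)=c_kh_{j(k)}$. In the second case
$$G(d_k)-c_kh_{j(k)}=\varepsilon^2Q(z_k)+2\varepsilon B(u_k,z_k),$$
which has norm at most $15\beta\varepsilon^2$. Put $T=2\beta/(\kappa\varepsilon)$. By (4) and (6), in both cases
$$\|G(d_k)-c_kh_{j(k)}\|\le15\beta\varepsilon|c_k|,\qquad \frac TL\le\frac{\kappa\varepsilon^2}{\beta}\le|c_k|\le\varepsilon T.\tag{7}$$

In the $j$-th group, at least $L$ of the numbers $c_k$ have the same sign $\sigma_j$. Select such indices one at a time until the sum of the $|c_k|$ first reaches $T$. By (7) this happens, and the sum then lies in $[T,(1+\varepsilon)T]$. The sum $e_j$ of the selected vectors $d_k$ satisfies
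$$\|G(e_j)-\sigma_jTh_j\|\le2\beta\varepsilon T+30\beta\varepsilon T=32\beta\varepsilon T.$$

If $\sigma_i=-1$ for some $i$, put $e=e_i$. Otherwise put $i=1$ and $e=e_2+\dots+e_N$, and recall that $h_2+\dots+h_N=-h_1$. In either case
$$\|G(e)+Th_i\|\le32N\beta\varepsilon T.$$

The vectors $d^\pm=e\pm\sqrt T\,w_i$ are admissible in (d), because $\sqrt T\le T\le L\le M$. At least one of them has norm at least $\sqrt T$. Moreover,
$$G(d^\pm)=G(e)+TQ(w_i)=T\bar y+\big(G(e)+Th_i\big).$$
Hence $\kappa T\le T\Delta(\bar y)+32N\beta\varepsilon T$. □

We now produce the subspaces $E_k$ from the perturbed minima themselves.

**Proposition 3** *Let $X$ be infinite-dimensional and reflexive. Let $f$ be $C^2$ with compact derivatives near an anchored uniform strict local minimum $\bar x$ of order 2 with constant $\kappa$. Let $N\ge2$, let $\mathcal V$ be an ultrafilter on a set $I$, and let $w_1^i,\dots,w_N^i$, $i\in I$, be unit vectors. Assume that*

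*(i) $f'(\bar x)=0$, or*

*(ii) $w_j^i\to0$ weakly along $\mathcal V$ for each $j$.*

*Then*
$$\lim_{i,\mathcal V}\Delta\Big(\frac1N\sum_{j=1}^NQ(w_j^i)\Big)\ge\kappa.$$

**Proof** Put $\beta=\max\{\kappa,\|B\|\}$, fix $\varepsilon\in(0,1)$, and take $L,M$ as in (4). Define $\bar y^i$ and $h^i_j$ by (5).

*Step 1: the perturbations.* Choose a weakly null sequence of unit vectors $\psi_n$ in the infinite-dimensional reflexive space $X^*$. Take unit vectors $v_n\in X$ with $\psi_n(v_n)=1$, and pass to a subsequence with $v_n\to v$ weakly. After discarding finitely many terms, the vectors $\zeta_n=(v_n-v)/\psi_n(v_n-v)$ satisfy
$$\psi_n(\zeta_n)=1,\qquad\|\zeta_n\|\le3,\qquad\zeta_n\to0\text{ weakly}.$$
For $\nu=(n_0,n_1,\dots,n_M)\in I\times\mathbb N^M$ define
$$A_\nu x=\sum_{k=1}^M\psi_{n_k}(x)\,h^{n_0}_{j(k)},\qquad\|A_\nu\|\le C:=2\beta M.$$
Limits in $n_0$ are taken along $\mathcal V$, and limits in the other indices along a free ultrafilter on $\mathbb N$. We write $\lim_\nu=\lim_{n_0}\lim_{n_1}\cdots\lim_{n_M}$. This is itself a limit along an ultrafilter.

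*Step 2: splitting the perturbed minima.* Since $\bar x$ is anchored,
$$\rho_t:=\sup_{\|a\|\le Ct}\|x_a-\bar x\|\to0\quad\text{as }t\downarrow0.$$
Fix a small $t>0$ and put
$$x^M=x_{tA_\nu},\qquad x^{k-1}=\text{weak-}\lim_{n_k}x^k\quad(k=M,\dots,0).$$
Thus $x^k$ depends only on $t,n_0,\dots,n_k$, and $x^{-1}$ only on $t$. All these points are within $\rho_t$ of $\bar x$. Let $b=\bar x$ in case (i) and $b=x^{-1}$ in case (ii). Define
$$u_0=\frac{x^0-b}t,\qquad u_k=\frac{x^k-x^{k-1}}t\quad(k\ge1),\qquad u=\sum_{k=0}^Mu_k,$$
so that $x_{tA_\nu}=b+tu$.

For every fixed linear combination $d$ of the families $u_k$, $\zeta_{n_k}$ and $w_j^{n_0}$ we have
$$\lim_\nu\|f'(b)d\|=0.\tag{8}$$
Indeed, in case (i) $f'(b)=0$. In case (ii) the operator $f'(b)$ is compact, and all these families are bounded and weakly null in $\nu$.

For small $t$ we have $b-tu\in V$ and $\mu(3\rho_t)\le\kappa$. By (1) with $v=b-tu$, and by (2),
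$$4\kappa t^2\|u\|^2\le2t\|f'(b)u\|+2\kappa t^2\|u\|^2+2Ct^2\|u\|.$$
Together with (8), this gives $\lim_\nu\|u\|\le C/\kappa$. By weak lower semicontinuity of the norm, the same bound holds for each partial sum $u_0+\dots+u_k$. Therefore
$$\lim_\nu\|u_k\|\le2C/\kappa\quad\text{for all } k \text{ and all small }t.\tag{9}$$

*Step 3: passing to the limit.* Take $t=1/m$, and let $\mathcal W$ be the ultrafilter corresponding to $\lim_m\lim_\nu$. Let $E$ and $F$ be the ultrapowers of $X$ and $Y$ along $\mathcal W$. Their elements are families bounded on a set of $\mathcal W$, normed by $\lim_{\mathcal W}\|\cdot\|$ and taken modulo null families.

The maps $B$, $\Delta$, $A_\nu$, $\psi_{n_k}$ induce maps $B$, $\Delta$, $A$, $\varphi_k$ on these spaces. The families $w_j^{n_0}$, $\zeta_{n_k}$ and, by (9), $u_k$ define elements $w_j,z_k,u_k$ of $E$. Put
$$E_0=\operatorname{span}\{u_0,w_1,\dots,w_N\},\qquad E_k=\operatorname{span}\{u_k,z_k\}\quad(k\ge1).$$

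Let $0\le l<k\le M$, $e\in E_l$ and $e'\in E_k$. With $t,n_0,\dots,n_{k-1}$ fixed, the family representing $e$ is constant. The family representing $e'$ depends only on $n_k$, and is bounded and weakly null. Hence:

- $B(e,e')=0$, because $B(x,\cdot)$ is compact for each $x\in X$;
- $\varphi_k(e)=0$, because $(\psi_n)$ is weakly null;
- $\varphi_l(e')=0$ if $l\ge1$.

This proves (a), (b) and (c) of Lemma 1.

Now let $d\in E_0+\dots+E_M$. On a set of $\mathcal W$ we have $b+t(u+d)\in V$ and
$$\frac{f_{tA_\nu}(b+t(u+d))-f_{tA_\nu}(b+tu)}{t^2}=\frac{f'(b)d}t+Q(u+d)-Q(u)-A_\nu d+r,$$
where $\lim_{\mathcal W}\|r\|=0$ by (2). The first term on the right also tends to zero along $\mathcal W$, because (8) holds for each fixed $t$. Thus (1) yields (d).

Lemma 1 gives $\lim_{i,\mathcal V}\Delta(\bar y^i)\ge\kappa-32N\beta\varepsilon$, and $\varepsilon$ is arbitrary. □

## 4. The Hilbert structure of the domain

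For a subspace $W\neq\{0\}$ of $X$, put $D_W=\operatorname{conv}\{Q(w):w\in W,\ \|w\|=1\}$.

**Lemma 2** *If $\Delta\ge c>0$ on $D_W$, then there is $\lambda\in K^+$, $\|\lambda\|=1$, such that*
$$c\|d\|^2\le\lambda(Q(d))\le\|B\|\,\|d\|^2\quad\text{for all }d\in W.$$
*In particular, $\lambda\circ B$ is an inner product on $W$ which defines an equivalent norm.*

**Proof** The convex set $D_W$ misses the open convex set $c\mathbb B_Y-K$. Hence some $\lambda$ of norm one satisfies $\inf_{D_W}\lambda\ge\sup_{c\mathbb B_Y-K}\lambda$. The supremum is finite, so $\lambda\in K^+$ and the supremum equals $c$. □

A space $X$ is *asymptotically Hilbertian* (see Pisier, 1988) if there is a constant $C$ with the following property: for each $n$, some closed subspace of finite codimension has all its $n$-dimensional subspaces $C$-isomorphic to $\ell_2^n$.

A space $Y$ has *type* $r>1$ if, for some $\tau$ and all finite families $(y_j)$,
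$$\mathbb E\Big\|\sum_j\pm y_j\Big\|\le\tau\Big(\sum_j\|y_j\|^r\Big)^{1/r},$$
where the signs are independent and symmetric. Uniformly convex Banach spaces are reflexive and have type $r$ for some $r>1$ (Pisier, 1975).

**Theorem 1** *Let $X$ or $Y$ be reflexive. Let $f:X\to Y$ be $C^2$ with compact derivatives near an anchored uniform strict local minimum of order 2. Then:*

*(i) $X$ is asymptotically Hilbertian;*

*(ii) if $Y$ has type $r>1$, then $X$ is isomorphic to a Hilbert space.*

*In particular, if $Y$ is uniformly convex, then $X$ is isomorphic to a Hilbert space.*

**Proof** We may assume that $\dim X=\infty$. By Proposition 2, $X$ is reflexive. We claim that for each $N\ge2$ there is a closed subspace $X_N$ of finite codimension such that
$$\Delta\Big(\frac1N\sum_{j=1}^NQ(w_j)\Big)\ge\frac\kappa2\quad\text{for all unit vectors } w_1,\dots,w_N\in X_N.\tag{10}$$
Otherwise, let $I$ be the set of closed subspaces of finite codimension, directed by reverse inclusion. In each $i\in I$ choose unit vectors $w_1^i,\dots,w_N^i$ violating (10). They are weakly null along any ultrafilter containing the tails of $I$. This contradicts Proposition 3 and proves the claim.

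(i) Let $W\subset X_N$ have dimension $n$. The span of $Q(W)$ has dimension at most $n^2$. By Carathéodory's theorem, each $y\in D_W$ is a convex combination of at most $n^2+1$ values of $Q$ at unit vectors of $W$. Round the weights to multiples of $1/N$, keeping their sum equal to one. This shows that $y$ is within $(n^2+1)\|B\|/N$ of an average appearing in (10).

For $N$ large in terms of $n$, we get $\Delta\ge\kappa/4$ on $D_W$. By Lemma 2, $W$ is $2\sqrt{\|B\|/\kappa}$-isomorphic to $\ell_2^n$.

(ii) Let $y\in D_{X_N}$. Take independent identically distributed random vectors $\xi_1,\dots,\xi_N$ with mean $y$, taking finitely many values of the form $Q(w)$ with $w\in X_N$, $\|w\|=1$. By symmetrization and the type inequality,
$$\mathbb E\Big\|\frac1N\sum_j\xi_j-y\Big\|\le\frac2N\,\mathbb E\Big\|\sum_j\pm\xi_j\Big\|\le2\tau\|B\|N^{1/r-1}.$$
Fix $N$ for which the right-hand side is at most $\kappa/4$. By (10), $\Delta\ge\kappa/4$ on all of $D_{X_N}$. By Lemma 2, $X_N$ is isomorphic to a Hilbert space. Since $X_N$ has finite codimension, so is $X$. □

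We do not know whether the type assumption in (ii) can be removed.

**Corollary 1** *Let $1\le p,q<\infty$, and let $K$ be the positive cone of $\ell_q$.*

*(i) Some $C^2$ mapping $\ell_p\to\ell_q$ has a strict local minimum of order 2 if and only if $p\in\{2,q,2q\}$.*

*(ii) Some $C^2$ mapping $\ell_p\to\ell_q$ has an anchored uniform strict local minimum of order 2 if and only if $p\in\{2,q\}$.*

*The "only if" parts hold for every cone $K$.*

**Proof** The following mappings give the "if" parts, with $\bar x=0$.

- For $p=2$ take $f(x)=(\|x\|^2,0,0,\dots)$, and let $x_a$ minimize the first coordinate of $f_a$.
- For $p=q$ take $f(x)=(x_1,-x_1,x_2,-x_2,\dots)$. Then $\Delta(f_a(v))\ge(1-\|a\|)\|v\|$, so $x_a=0$ works on the unit ball.
- For $p=2q$ take $f(x)=(x_n^2)$. Then $\Delta(f(v))=\|v\|^2$.

Now let $p\ne q$, and let $\bar x$ be a strict local minimum of order 2. The space $\ell_q$ contains no isomorphic copy of $\ell_p$ (see Albiac and Kalton, 2006). So no operator from a tail subspace of $\ell_p$ into a finite power of $\ell_q$ is bounded below. We can therefore choose, by induction, unit vectors $z_n$ with successive finite supports such that
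$$\|f'(\bar x)z_n\|+\sum_{m<n}\|B(z_m,z_n)\|\le2^{-n}.$$
Passing to a subsequence, we have $Q(z_n)=y+y_n$, where $y\in\ell_q$, $y_n\to0$ coordinatewise and $\|y_n\|\to c$. For the unit vectors $d=N^{-1/p}(z_{n_1}+\dots+z_{n_N})$ it follows that
$$\lim_{n_1}\cdots\lim_{n_N}\|Q(d)\|=N^{-2/p}\big(N^q\|y\|^q+Nc^q\big)^{1/q},$$
while $f'(\bar x)d\to0$. By (3), the right-hand side lies between $\kappa/2$ and $\|B\|$ for every $N$. This forces $p=2$ if $y\ne0$, and $p=2q$ if $y=0$. Thus (i) holds.

For (ii) it remains to exclude $p=2q$ with $q>1$. In this case $\ell_q$ is uniformly convex, and the derivatives are compact by Pitt's theorem. Since $\ell_p$ is not isomorphic to a Hilbert space, Theorem 1 applies. □

Lemma 1 can also be used directly when the derivatives are not compact.

**Example 1** Let $\Omega$ be $[0,1]$ or $\mathbb N$, and let $1\le q\le\infty$. Consider $f:L_{2q}(\Omega)\to L_q(\Omega)$, $f(x)=x^2$, with the positive cone. The origin is a strict minimum of order 2. *It is uniform if and only if $q=1$.*

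For $q=1$, let $x_a$ minimize the integral of $f_a$. Now let $q>1$, and suppose that (1) holds with $\kappa\le\beta=1$. By Proposition 1, $\|x_a\|\le\|a\|/\kappa$.

Given the numbers (4), partition $\Omega$ into measurable sets $\Omega_0,\dots,\Omega_M$ so that the spaces $E_k$ of functions supported in $\Omega_k$ are infinite-dimensional. Take disjointly supported unit vectors $w_1,\dots,w_N\in E_0$. For $k\ge1$, take a unit vector $z_k\in E_k$ and a norming functional $\varphi_k$ which vanishes on the other spaces $E_l$. Put $A=\sum_k\varphi_k(\cdot)h_{j(k)}$.

For small $t$, the vector $u=x_{tA}/t$ satisfies (d). Lemma 1 gives
$$N^{1/q-1}=\Delta(\bar y)\ge\kappa-32N\varepsilon.$$
Letting $\varepsilon\to0$ and then $N\to\infty$, we reach a contradiction.

## 5. Linear scalarization and Lipschitz continuity

In the terminology of Bednarczuk and Leśniewski (2015), $f$ has the *local domination property of order 2* at $\bar x$ if, for some $c>0$,
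$$f(v)\in f(\bar x)+c\|v-\bar x\|^2\mathbb B_Y+K\quad\text{for } v\text{ near }\bar x.$$
For a $C^2$ mapping this is equivalent to $f'(\bar x)=0$. Indeed, it gives $f'(\bar x)X\subset K$, and $K$ is pointed; the converse follows from (2).

The Lipschitz theorem of that paper needs no smoothness. It imposes this property on every $f_a$ at $x_a$, with $c\le\kappa/2$. Below the property is imposed on $f$ alone, with any constant.

**Theorem 2** *Let $\dim X=\infty$, and let $X$ or $Y$ be reflexive. Let $f$ be $C^2$ with compact derivatives near $\bar x$, and let $f'(\bar x)=0$. The following are equivalent:*

*(i) $\bar x$ is an anchored uniform strict local minimum of order 2;*

*(ii) there are $\lambda\in K^+$, $\|\lambda\|=1$, and $c>0$ such that $\lambda(Q(d))\ge c\|d\|^2$ for all $d\in X$;*

*(iii) $\bar x$ is a uniform strict local minimum of order 2, and $a\mapsto x_a$ can be chosen Lipschitz near zero.*

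*In this case $X$ is isomorphic to a Hilbert space, and the supremum of the constants $\kappa$ in (i) equals the supremum of the constants $c$ in (ii).*

**Proof** Let (i) hold with constant $\kappa$. By Proposition 2, $X$ is reflexive. Apply Proposition 3 with a one-point set $I$. It shows that $\Delta\ge\kappa$ at every finite average of values of $Q$ on the unit sphere. These averages are dense in $D_X$. Lemma 2 now gives (ii) with $c=\kappa$, together with the Hilbert structure.

Let (ii) hold, let $0<\kappa<c$, and put $g=\lambda\circ f$. Then $g'(\bar x)=0$, and $g''(\bar x):X\to X^*$ is an isomorphism by the Riesz theorem. By the inverse function theorem, the equation $g'(x_a)=\lambda\circ a$ has a solution which is Lipschitz in $a$ near zero and satisfies $x_0=\bar x$.

Let $V$ be a ball centred at $\bar x$ on which $\frac12g''(x)(d,d)\ge\kappa\|d\|^2$ for all $d$. For small $a$ and $v\in V$, Taylor's formula gives
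$$\Delta(f_a(v)-f_a(x_a))\ge g(v)-g(x_a)-g'(x_a)(v-x_a)\ge\kappa\|v-x_a\|^2.$$
This proves (iii) with constant $\kappa$. Finally, (iii) implies (i) with the same constant. □

For finitely many criteria, $Y=\mathbb R^m$, the reflexivity and compactness assumptions hold automatically. Theorem 2 then applies on every infinite-dimensional Banach space.

## 6. The role of compactness and dimension

The case $p=q$ of Corollary 1 shows that Theorem 1 needs compactness, but that minimum is of order 1. We now give purely quadratic examples.

Let $\dim X\ge2$, and let $U$ be the closed unit ball of $X^*$. For $s,d\in X$ define a quadratic form on $X^*$ by
$$(s\odot d)(\varphi)=\varphi(s)\varphi(d).$$
Let $S(X)$ be the closed linear span of these forms in the norm $\|y\|=\sup_U|y|$. We use three elementary facts:
$$\text{for unit vectors } e,e' \text{ there is }\varphi\in U\text{ with }\varphi(e),\varphi(e')\ge\tfrac14\|e+e'\|,\tag{11}$$
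$$\|s\odot d\|\ge\tfrac1{16}\|s\|\|d\|,\tag{12}$$
$$|y(\varphi)-y(\varphi')|\le4\|y\|\|\varphi-\varphi'\|\quad\text{for }\varphi,\varphi'\in U.\tag{13}$$

To see (11), let $m=\alpha e+(1-\alpha)e'$ with $0\le\alpha\le1$. Then $\|m\|\ge|2\alpha-1|$, and so $\|e+e'\|\le2\|m\|+2|2\alpha-1|\le4\|m\|$. It remains to separate the segment $[e,e']$ from a ball. Fact (12) follows from (11), since one of $\|e\pm e'\|$ is at least 1. Fact (13) follows by polarization.

For $a\in\mathcal L(X,S(X))$ put
$$\theta(a)=\sup\{|(ae)(\varphi)|:\|e\|=1,\ \varphi\in U,\ \varphi(e)=0\}.$$
The next lemma is a distance estimate of the kind introduced by Arveson (1975) for nest algebras.

**Lemma 3** *There is an absolute constant $C_0$ such that each $a$ can be written as $ad=s\odot d+a'd$, with $s\in X$ and $\|a'\|\le C_0\theta(a)$.*

**Proof** Write $\theta=\theta(a)$. For a unit vector $e$, choose $\varphi_e\in U$ with $\varphi_e(e)=1$, and put $\pi\varphi=\varphi-\varphi(e)\varphi_e$. The bounded operator $y\mapsto y-y\circ\pi$ sends $x\odot x$ to $(2\varphi_e(x)x-\varphi_e(x)^2e)\odot e$. The subspace $X\odot e$ is closed by (12), so it contains the whole range of this operator. Since $\|\pi\|\le2$ and $(\pi\varphi)(e)=0$, there is $s(e)\in X$ with
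$$\|ae-s(e)\odot e\|=\|(ae)\circ\pi\|\le4\theta.\tag{14}$$

Fix a unit vector $e_1$, and let $e_2$ be a unit vector in $\ker\varphi_{e_1}$. Then
$$\|\alpha_1e_1+\alpha_2e_2\|\ge\tfrac12\max\{|\alpha_1|,|\alpha_2|\}.\tag{15}$$
Put $v=s(e_1)-s(e_2)$ and $g=e_1\pm e_2$. If $\varphi\in U$ and $\varphi(g)=0$, then $|(ag)(\varphi)|\le2\theta$, and (14) gives $|\varphi(v)\varphi(e_1)|\le10\theta$. By (15), $\operatorname{dist}(e_1,\mathbb Rg)\ge1/4$. Applying (12) in the quotient $X/\mathbb Rg$, we get $\operatorname{dist}(v,\mathbb Rg)\le640\,\theta$.

Thus $v$ is within $640\,\theta$ of some $\alpha(e_1+e_2)$ and of some $\alpha'(e_1-e_2)$. By (15), $|\alpha|\le2560\,\theta$, and hence $\|v\|\le5760\,\theta$. Take $s=s(e_1)$. Then $\|a'e_1\|\le4\theta$, and $a'$ has norm at most $5764\,\theta$ on $\ker\varphi_{e_1}$. So $C_0=12000$ suffices. □

**Theorem 3** *Let $f:X\to S(X)$, $f(x)=x\odot x$. The origin is an anchored uniform strict minimum of order 2, with $V=X$, in each of the following cases.*

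*(i) $X$ is any Banach space with $\dim X\ge2$, and $K$ is the cone of nonnegative forms. Here $f$ is $K$-convex.*

*(ii) $X=\mathbb R^2$, and $K$ is generated by three linearly independent negative definite forms. Here $(S(X),K)$ is isomorphic to $(\mathbb R^3,\mathbb R^3_+)$, and no $\lambda\in K^+$ makes $\lambda\circ f$ coercive.*

**Proof** In (i), $K$-convexity is clear. In (ii), a functional which is positive on all $x\odot x$, $x\ne0$, is positive on positive definite forms. It is then negative on the generators of $K$, so it does not belong to $K^+$.

In (ii), the closed cone of forms which are not positive definite meets $-K$ only at zero, and it contains every $s\odot d$. By compactness and (12), there is $c>0$ with
$$\Delta(s\odot d)\ge c\|s\|\|d\|\quad\text{in case (ii)}.\tag{16}$$

Decompose $a$ as in Lemma 3, and put $\theta=\theta(a)=\theta(a')$. We shall take
$$x_a=\tfrac12(s+R\theta e),$$
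with a unit vector $e$ and a constant $R$ independent of $a$. Since $\theta\le\|a\|$ and $\|s\|\le(1+C_0)\|a\|$, we have $x_a\to0$ as $a\to0$. Moreover,
$$G(d):=f_a(x_a+d)-f_a(x_a)=(d+R\theta e)\odot d-a'd.$$
If $\theta=0$, then $G(d)=d\odot d$, and the growth is clear in both cases. Otherwise, by homogeneity, we may assume that $\theta=1$ and $\|a'\|\le C_0$.

Let $\sigma=1$ in case (i) and $\sigma=-1$ in case (ii). Then $\Delta(y)\ge\sigma y(\varphi)$ for all $\varphi\in U$. Choose the unit vector $e$ and $\varphi_0\in U$ so that $\varphi_0(e)=0$ and $\sigma(a'e)(\varphi_0)\ge1/2$. Put $\eta=1/(36C_0)$, and write $d=re'$ with $r>0$ and $\|e'\|=1$.

Suppose that $\|e+e'\|<\eta$. Then $|\varphi_0(e')|<\eta$, so there is $\varphi\in U$ with $\varphi(e')=0$ and $\|\varphi-\varphi_0\|\le2\eta$. By (13),
$$\sigma G(d)(\varphi)=-r\sigma(a'e')(\varphi)\ge r\big(\tfrac12-9C_0\eta\big).$$
Therefore
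$$\Delta(G(d))\ge r/4\quad\text{whenever }\|e+e'\|<\eta.\tag{17}$$

*Case (i).* Take $R=16C_0/\eta^2$. If $\|e+e'\|\ge\eta$, then by (11)
$$\Delta(G(d))\ge(\eta/4)^2(r^2+Rr)-C_0r=(\eta/4)^2r^2.$$
If $\|e+e'\|<\eta$ and $r\le2(R+C_0)$, then (17) gives $\Delta(G(d))\ge r^2/(8(R+C_0))$. If $r>2(R+C_0)$, then $\Delta(G(d))\ge r^2-(R+C_0)r\ge r^2/2$.

*Case (ii).* Take $T=2C_0/c$ and $R=2T/\eta$. If $\|d+Re\|\ge T$, then $r\le(1+R/T)\|d+Re\|$, and by (16)
$$\Delta(G(d))\ge\frac c2\|d+Re\|\,r\ge\frac{cT}{2(T+R)}\,r^2.$$
If $\|d+Re\|<T$, then $|r-R|<T$, and so $\|e+e'\|<2T/R=\eta$. Now (17) gives $\Delta(G(d))\ge r^2/(4(R+T))$. □

Part (i) with $X=\ell_4$ shows that Theorem 2 fails without compactness, even for $K$-convex polynomials. Part (ii) shows that it fails in finite dimensions. Our last example shows that additional variables can destroy uniformity.

**Example 2** Take $K$ from Theorem 3(ii) and $k_0\in K\setminus\{0\}$. Define
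$$g:\mathbb R^2\times\ell_2\to S(\mathbb R^2),\qquad g(x,z)=x\odot x+\|z\|^2k_0.$$
For $\tau\ge0$, the form $x\odot x+\tau k_0$ is not positive definite, and it vanishes only when $x=0$ and $\tau=0$. By compactness and homogeneity, $\Delta(g(x,z))\ge c'(\|x\|^2+\|z\|^2)$ for some $c'>0$. Thus the origin is a strict minimum of order 2.

This minimum is anchored and uniform for $g(\cdot,0)$ by Theorem 3, and for $g(0,\cdot)$ by Theorem 2. However, $g$ has no coercive scalarization with $\lambda\in K^+$. By Theorem 2, the origin is not an anchored uniform strict local minimum of order 2 of $g$.
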